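# An equilibrium is automatically regular under non-degeneracy and convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium of a time-inconsistent stochastic control problem is known to solve the extended HJB system provided that it is regular. We derive regularity from the equilibrium condition itself. The state is a uniformly elliptic diffusion in any dimension. Its drift and volatility are bounded, Lipschitz, and controlled from a compact convex set. The preferences are smooth and may depend on the initial time, the initial state and the mean. The Hamiltonian has a unique, locally Hölder maximizer. Suppose also that the dependence on the mean is convex and that the attainable covariance matrices form a set that is strictly convex in its affine hull. Then every Borel equilibrium control is locally Hölder continuous after a change on a null set, and the equilibrium solves the extended HJB system classically at every point. Without the last two conditions, the same holds outside a closed null set. For spatially uniform data with a Lipschitz maximizer, a uniformly Hölder equilibrium is the only Borel equilibrium.

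**AMS MSC2020:** 93E20; 49N60; 35K55; 35B65; 91A15.

**Keywords:** Controlled volatility, Extended HJB system, Regularity of equilibria, Time-inconsistent stochastic control, Uniqueness of equilibria.

## 1 Introduction

Let $X^{\mathbf u}$ be a diffusion steered by a feedback control $\mathbf u$, and let $Z^{\mathbf u}_s=(s,X^{\mathbf u}_s)$. A person at $z=(t,x)$ ranks controls by

$$
J(z,\mathbf u)=\mathbb E_z\Big[\int_t^T H(z,Z^{\mathbf u}_s,\mathbf u(Z^{\mathbf u}_s))\,ds+F(z,X^{\mathbf u}_T)\Big]+G\big(z,\mathbb E_z[X^{\mathbf u}_T]\big).\tag{1}
$$

This ranking changes with $z$ and is nonlinear in the expectation, so Bellman's principle is lost. Following Strotz [19], one treats each point $z$ as a separate player. An equilibrium is a control from which no player gains, to first order, by deviating for a short time.

Björk, Khapko and Murgoci [3] proved that a smooth solution of the extended HJB system yields an equilibrium. They conjectured a converse, and asked for conditions on the primitives that guarantee the required smoothness. Lindensjö [15] proved the converse for *regular* equilibria, for which the control is assumed continuous and the auxiliary functions are assumed to be $C^{1,2}$. He and Jiang [8] also characterize equilibria under smoothness assumptions. Hernández and Possamaï [9] refine the notion of equilibrium and obtain a necessary system of BSDEs; see [17] for state-dependent preferences.

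On the PDE side, Yong [21] proved well-posedness for uncontrolled volatility. Lei and Pun [14] proved local well-posedness for controlled volatility. Lü, Ma and Wang [16] proved global well-posedness when the preferences depend on the initial time only, with uniqueness of the equilibrium among Hölder controls. These results do not say whether a problem with controlled volatility has further, irregular, equilibria.

We show that for a large class of problems it does not. Our standing assumptions are uniform ellipticity, bounded Lipschitz coefficients, a compact convex control set, smooth preferences, and a unique, locally Hölder maximizer of the Hamiltonian. The equilibrium condition is that of [3, 15], and the equilibrium control is only assumed to be Borel.

- **Every equilibrium is regular** if $G(z,\cdot)$ is convex and the attainable covariance matrices satisfy a strict convexity condition (Theorem 3.11). There is no restriction on the dimension or the horizon. The first condition covers mean-variance preferences, as well as habit formation and non-exponential discounting, where $G=0$. The second holds automatically in dimension one.
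- Without these two conditions, every equilibrium is regular outside a closed null set (Theorem 3.13).
- Suppose the data are spatially uniform and the maximizer is Lipschitz. Then a uniformly Hölder equilibrium is the only Borel equilibrium. If the data are also periodic and satisfy the two convexity conditions, there is at most one equilibrium (Theorem 3.16).

We make no claim about existence, and degenerate diffusions are not covered. We do not know whether the two convexity conditions can be removed from Theorem 3.11. Uniqueness of the maximizer cannot be removed.

Section 2 formulates the problem and Section 3 proves the main result. Section 3.1 gives an example, Section 3.2 drops the convexity conditions, and Section 3.3 treats uniqueness.

### 1.1 Reasons for regularity

With state-dependent preferences, the HJB equation for the value function contains gradients of auxiliary functions; compare [16, Remark 3.1]. These functions solve equations whose leading coefficients are a priori only measurable. The Krylov–Safonov estimate makes them Hölder continuous but gives no bound on their gradients, so the usual bootstrap does not start. We use three observations instead.

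**Each player is almost optimal at small scales.** Deviations at a sparse sequence of scales can be pasted into one admissible deviation. Hence the continuation value of a player is close to a solution of her own Bellman equation in every small cylinder issuing from her position.

**Almost optimality freezes the volatility.** The Bellman solution is $C^{2+\alpha}$. This forces the equilibrium volatility to be almost constant on average near the player. All auxiliary functions are then almost affine there.

**Neighbouring players then agree.** Their continuation values differ by almost affine functions with small slopes, so they face almost the same problem. This gives an iteration that converges at a power rate in a whole neighbourhood.

The iteration by polynomials follows Caffarelli [4]. The idea of combining a flatness criterion with a $W^{2,\varepsilon}$ estimate comes from Armstrong, Silvestre and Smart [1] and Daniel [6], who treat scalar equations.

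## 2 Problem formulation

We write $z=(t,x)$ and $w=(t_w,x_w)$ for points of $[0,T]\times\mathbb R^n$. Controls take values in a compact convex subset $U$ of a Euclidean space. The state solves

$$
dX_s=\mu(Z_s,\mathbf u(Z_s))\,ds+\sigma(Z_s,\mathbf u(Z_s))\,dW_s,\qquad X_t=x,\tag{2}
$$

where $W$ is a Wiener process. Let $a=\frac12\sigma\sigma^T$. For a vector $q$ and a symmetric matrix $M$, set

$$
\mathcal H(z,q,M,u)=a(z,u):M+\mu(z,u)\cdot q+H(z,z,u),\qquad \bar{\mathcal H}(z,q,M)=\max_{u\in U}\mathcal H(z,q,M,u).
$$

The next two assumptions are in force throughout, except in the first part of Section 3.1.

**Assumption 2.1.** The functions $\mu$ and $\sigma$ are bounded and Lipschitz, and $a\ge\lambda I$ for some $\lambda>0$. The functions $F,G,H$ are $C^\infty$. They and each of their derivatives have at most polynomial growth.

**Assumption 2.2.** The function $\mathcal H(z,q,M,\cdot)$ has a unique maximizer $\psi(z,q,M)$, and $\psi$ is locally Hölder continuous.

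Assumption 2.2 holds, for example, if $a$ and $\mu$ are affine in $u$ and $H(z,z,\cdot)$ is uniformly strongly concave. The following assumption is used only where it is mentioned.

**Assumption 2.3.** For each $z$:

(i) $G(z,\cdot)$ is convex.

(ii) Each linear functional is either constant on $\mathcal A(z)=\{a(z,u):u\in U\}$ or has a unique maximizer there.

Condition (ii) holds if $\mathcal A(z)$ is a point, a segment or an ellipsoid of any dimension. It fails for a rectangle.

**Definition 2.4.** A Borel function $\mathbf u:[0,T]\times\mathbb R^n\to U$ is *admissible* if, for every initial point, (2) has a weak solution that is unique in law. Its *auxiliary functions* are

$$
f_{\mathbf u}(z,w)=\mathbb E_z\Big[\int_t^TH(w,Z^{\mathbf u}_s,\mathbf u(Z^{\mathbf u}_s))\,ds+F(w,X^{\mathbf u}_T)\Big],\qquad g_{\mathbf u}(z)=\mathbb E_z[X^{\mathbf u}_T].
$$

Weak solutions exist for every Borel control [11, Section 2.6]. Admissible controls give measurable strong Markov families, and switching between two of them at a fixed time preserves admissibility [18, Chapter 6]. By (E1) below, changing a control on a Lebesgue null set does not change the law of the state. We identify controls that agree a.e.

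**Definition 2.5 (Equilibrium).** An admissible $\hat{\mathbf u}$ is an *equilibrium control* if

$$
\liminf_{h\searrow0}\frac{J(z,\hat{\mathbf u})-J(z,\mathbf u_h)}h\ge0\tag{3}
$$

for every $z\in[0,T)\times\mathbb R^n$ and every admissible $\mathbf u$. Here $\mathbf u_h$ equals $\mathbf u$ before time $t+h$ and equals $\hat{\mathbf u}$ from then on. The corresponding *equilibrium* is $(\hat{\mathbf u},V,f,g)$, where $V=J(\cdot,\hat{\mathbf u})$, $f=f_{\hat{\mathbf u}}$ and $g=g_{\hat{\mathbf u}}$.

We only use (3) for deviations with pathwise unique strong solutions. The theorems therefore also hold when admissibility is defined through strong solutions, as in [15].

**Definition 2.6.** We use the following notation.

- $\mathbf A^u=\partial_t+\mu(\cdot,u)\cdot D+a(\cdot,u):D^2$, and similarly $\mathbf A^{\mathbf u}$ for a feedback control.
- A superscript marks a frozen variable, as in $f^w=f(\cdot,w)$. We write $G_y$ for the gradient of $G$ in its last argument, and $G\diamond g(z)=G(z,g(z))$.
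- $Q_r(z)=[t,t+r^2)\times B_r(x)$ and $\varrho(z,w)^2=|x-x_w|^2+|t-t_w|$. For a cylinder $Q$, let $\partial Q=\bar Q\setminus Q$ and let $\tau_Q$ be the exit time of $Z$ from $Q$.
- $\|\cdot\|_Q$ is the supremum norm on $\bar Q$. The norms $\|\cdot\|_{\alpha,Q}$ and $\|\cdot\|_{2+\alpha,Q}$ are parabolic Hölder norms, computed after rescaling $Q$ to unit size.
- $\chi$ *touches $\xi$ from below at $w$* if $\chi(w)=\xi(w)$ and $\chi\le\xi$ on some $Q_\rho(w)$.
- For bounded Borel functions, "$\mathbf A^{\hat{\mathbf u}}\xi=k$ in $Q$" means that $\xi(w)=\mathbb E_w[\xi(Z_\tau)-\int_{t_w}^\tau k(Z_s)ds]$ under $\hat{\mathbf u}$, for all $w\in Q$ and all stopping times $\tau\le\tau_Q$.
- *Affine* functions depend on the space variable only.

The linearized continuation value of player $w$ is

$$
\phi^w=f^w+G_y(w,g(w))\cdot(g-g(w)).
$$

By the strong Markov property, $\mathbf A^{\hat{\mathbf u}}g=0$ and $\mathbf A^{\hat{\mathbf u}}\phi^w=-H(w,\cdot,\hat{\mathbf u})$. Put

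$$
I_h(z,\mathbf u)=\mathbb E_z\Big[\int_t^{t+h}H(z,Z^{\mathbf u}_s,\mathbf u(Z^{\mathbf u}_s))\,ds+\phi^z(Z^{\mathbf u}_{t+h})\Big]-\phi^z(z),\qquad \bar g=\mathbb E_z[g(Z^{\mathbf u}_{t+h})].
$$

Conditioning at time $t+h$ gives

$$
J(z,\mathbf u_h)-J(z,\hat{\mathbf u})=I_h(z,\mathbf u)+G(z,\bar g)-G(z,g(z))-G_y(z,g(z))\cdot(\bar g-g(z)).\tag{4}
$$

## 3 The main result

**Definition 3.1 (Extended HJB system).** The system for $(\bar{\mathbf u},V,f,g)$ is

$$
\mathbf A^{\bar{\mathbf u}}f^w(z)+H(w,z,\bar{\mathbf u}(z))=0,\qquad \mathbf A^{\bar{\mathbf u}}g(z)=0,
$$

$$
\sup_{u\in U}\big\{\mathbf A^uV(z)-\mathbf A^uf(z,z)+\mathbf A^uf^z(z)-\mathbf A^uG\diamond g(z)+G_y(z,g(z))\cdot\mathbf A^ug(z)+H(z,z,u)\big\}=0,
$$

with the supremum attained at $\bar{\mathbf u}(z)$. The terminal conditions are $f^w(T,x)=F(w,x)$, $g(T,x)=x$ and $V(T,x)=F(T,x,x)+G(T,x,x)$.

**Remark 3.2.** An equilibrium satisfies the terminal conditions, and $V(z)=f(z,z)+G\diamond g(z)$. Its last equation therefore reads

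$$
\max_{u\in U}\{\mathbf A^u\phi^z(z)+H(z,z,u)\}=0.\tag{5}
$$

**Definition 3.3.** An equilibrium is *regular* on a relatively open set $O\subset[0,T)\times\mathbb R^n$ if $\hat{\mathbf u}$ has a locally Hölder version on $O$, and the functions $f^w$, $g$, $z\mapsto f(z,z)$ and $V$ belong to $C^{1,2}(O)$. We then use that version.

The definition in [15] also contains integrability conditions. They are not needed here, because the coefficients are bounded and we can localize.

We rely on six known estimates. In them $r\le1$. The constants and the exponents $0<\alpha\le\alpha_0<1$ and $0<\varepsilon<1$ depend only on $n$, $\lambda$, and the bounds and Lipschitz constants of $\mu$ and $\sigma$. The first two estimates hold for any weak solution of (2).

**(E1) Krylov's estimate** [11, Section 2.2]. For $w\in Q=Q_r(z)$,
$$
\mathbb E_w\int_{t_w}^{\tau_Q}|k(Z_s)|\,ds\le Cr^2\Big(\frac1{|Q|}\int_Q|k|^{n+1}\Big)^{1/(n+1)}.
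$$

**(E2) Support theorem** [2, Section I.8], [12]. We have $\mathbb P_z(\tau_{Q_r(z)}=t+r^2)\ge c>0$. Started at $z$, the process $Z$ visits any given $Q_{\eta r}(w)\subset Q_r(z)$ before leaving $Q_r(z)$ with probability at least $c(\eta)>0$.

**(E3) Krylov–Safonov estimate** [12]. If $|\xi|\le Kr^2$ and $|\mathbf A^{\hat{\mathbf u}}\xi|\le K$ in $Q_r(z)$, then $\|\xi\|_{\alpha_0,Q_{r/2}(z)}\le CKr^2$. In particular, $f$ and $g$ are continuous.

**(E4) Evans–Krylov theory** [20], [5]. Let $k(w,u)$ be continuous, and Lipschitz in $w$ uniformly in $u$. In a bounded circular cylinder $Q$, the equation $\max_u\{\mathbf A^u\Phi+k(\cdot,u)\}=0$ with continuous data on $\partial Q$ has a unique solution in $C(\bar Q)\cap C^{1,2}(Q)$. The solution is monotone in the boundary data. If $Q=Q_r(z)$ and $\kappa=r^2|\max_uk(z,u)|+r^3\operatorname{Lip}k$, then
$$
\|\Phi\|_Q+\|\Phi\|_{2+\alpha,Q_{r/2}(z)}\le C(\|\Phi\|_{\partial Q}+\kappa),\qquad \|\Phi\|_{\alpha,Q}\le C(\|\Phi\|_{\alpha_0,\partial Q}+\kappa).
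$$

**(E5) Aleksandrov–Bakelman–Pucci estimate** [20], [10]. Let $\xi$ be as in (E3), continuous on the closure of $Q=Q_r(z)$, and nonnegative on $\partial Q$. Then $\xi\ge-CKr^2(|\Sigma|/|Q|)^{1/(n+1)}$. Here $\Sigma\subset Q$ is a set at each point of which an affine function of slope at most $CKr$ touches $\xi$ from below.

**(E6) $W^{2,\varepsilon}$ estimate** ([20]; [6, Proposition 3.1] and a covering argument). Let $\xi$ be as in (E3) and let $\Lambda\ge1$. For all $w\in Q_{r/2}(z)$ outside a set of measure $C\Lambda^{-\varepsilon}|Q_r(z)|$, there is a vector $p$ with $|p|\le\Lambda Kr$ and
$$
|\xi(w')-\xi(w)-p\cdot(x_{w'}-x_w)|\le\Lambda K\varrho(w,w')^2,\qquad w'\in Q_{r/2}(w).
$$

The sources state (E5) and (E6) for viscosity supersolutions of Pucci's equation without drift. To apply them, scale to $r=K=1$. Itô's formula gives $\min_u\mathbf A^u\chi\le1$ wherever a smooth $\chi$ touches $\xi$ from below. Hence $1-e^{-\xi}$ is such a supersolution with bounded right-hand side, since the new term $-\lambda|D\chi|^2$ absorbs the drift. By concavity, lower tangents of $1-e^{-\xi}$ give lower tangents of $\xi$. The same argument applies to $-\xi$.

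From now on an equilibrium is fixed. The first lemma is a local form of the argument in [15].

**Lemma 3.4.** (a) Suppose that $g(w)=g(z)+p(x_w-x)+O(\varrho(z,w)^2)$ on some $Q_\rho(z)$, for a matrix $p$. If $\chi\in C^{1,2}$ touches $\phi^z$ from below at $z$, then $\mathbf A^u\chi(z)+H(z,z,u)\le0$ for all $u\in U$.

(b) If $\hat{\mathbf u}$ has a locally Hölder version on $O$, then the equilibrium is regular on $O$ and solves the extended HJB system there. In particular, $\hat{\mathbf u}(z)=\psi(z,D\phi^z(z),D^2\phi^z(z))$ on $O$.

*Proof.* (a) Use the constant deviation $u$. The event that $X$ leaves $B_\rho(x)$ before $t+h$ has probability smaller than any power of $h$, and $\phi^z$ and $g$ grow polynomially. Thus $\bar g-g(z)=O(h)$, and
$$
I_h(z,u)\ge h\big(\mathbf A^u\chi(z)+H(z,z,u)\big)+o(h).
$$
Now apply (3) and (4).

(b) Let $\xi$ be a component of $g$, or $f^w$, or a $w$-derivative of $f^w$. In a small cylinder in $O$, solve the linear Dirichlet problem for $\mathbf A^{\hat{\mathbf u}}$ with the right-hand side and boundary values of $\xi$. By Itô's formula, the classical solution equals $\xi$. The Schauder estimates [7] are locally uniform in $w$, which gives all the stated differentiability. Part (a) with $\chi=\phi^z$ gives "$\le$" in (5), and equality holds at $\hat{\mathbf u}(z)$. $\square$

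Fix $x_*\in\mathbb R^n$ and let $\mathcal D=[0,T]\times\bar B_3(x_*)$. We consider centres $z$ with $|x-x_*|<2$ and radii $0<r\le\min\{1,\sqrt{T-t}\}$. Constants may depend on the data and on $x_*$.

We first reduce the family $\phi^w$ to countably many functions. Let $m=2/\varepsilon$. For $w,z\in\mathcal D$ we can write, on $\mathcal D$,

$$
\phi^w=c_0(w)+\sum_{j\ge1}c_j(w)f_j,\qquad |f_j|+|\mathbf A^{\hat{\mathbf u}}f_j|\le j^{-m},\tag{6}
$$

$$
|c_j(w)|\le Cj^{-m-2},\qquad |c_j(w)-c_j(z)|\le Cj^{-m-2}\big(|w-z|+|g(w)-g(z)|\big)\qquad(j\ge1).
$$

Indeed, take $f_1,\dots,f_n$ to be small multiples of the components of $g-x_*$. For the other terms, multiply $f(\cdot,w)$ by a smooth cutoff in $w$ that equals one on $\mathcal D$. Expand the product in a real Fourier series in $w$, ordered by frequency. The coefficients and their images under $\mathbf A^{\hat{\mathbf u}}$ decay faster than any power of $j$, uniformly on $\mathcal D$. Finally, multiply the $j$th trigonometric function by $Cj^{-m-3}$ and divide its coefficient by the same number.

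Let $\theta\in(0,\frac14]$ be a parameter. Until it is fixed in (9), constants denoted by $C$ do not depend on it. We measure the *roughness* of the auxiliary functions and the *oscillation* of the volatility by

$$
R(z,r)=\sup_j\inf_{L\text{ affine}}\big\{r^{-2}\|f_j-L\|_{Q_r(z)}+\theta^{-2}(1+|DL|)\big\},
$$

$$
\delta(z,r)=\min_{u\in U}\sup_{w\in Q_r(z)}r^{-2}\,\mathbb E_w\int_{t_w}^{\tau_{Q_r(z)}}|a(Z_s,\hat{\mathbf u}(Z_s))-a(z,u)|\,ds.
$$

Since $f_1,\dots,f_n$ represent $g$,

$$
|c_j(w)-c_j(z)|\le Cj^{-m-2}\,rR(z,r)\qquad\text{for }w\in\overline{Q_r(z)}.\tag{7}
$$

Let $\Phi=\Phi_{z,r}$ solve
$$
\max_u\{\mathbf A^u\Phi+H(z,\cdot,u)\}=0\ \text{ in }Q_{r/2}(z),\qquad \Phi=\phi^z\ \text{ on }\partial Q_{r/2}(z).
$$
This is the linearized value of player $z$ if she could commit inside the cylinder. Her *gap* is
$$
\Gamma(z,r)=r^{-2}\|\Phi_{z,r}-\phi^z\|_{Q_{r/2}(z)}.
$$

A *Bellman polynomial at $z$* is a function
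$$
P(w)=c+q\cdot(x_w-x)+\tfrac12M(x_w-x)\cdot(x_w-x)-\bar{\mathcal H}(z,q,M)(t_w-t).
$$
For such a polynomial put $\zeta_P=(q,M)$, $|P|=1+|q|+|M|$, and
$$
\Delta_P(u)=\bar{\mathcal H}(z,q,M)-\mathcal H(z,q,M,u),\qquad N_P=1+\max_U\Delta_P,
$$
$$
E(z,r,P)=r^{-2}\|\phi^z-P\|_{Q_r(z)}+r|P|.
$$
Finally, for $0<\eta\le\frac14$ let $Q^\eta=Q_{(1/2-\eta)r}(z)$. Each point of $Q_{r/2}(z)\setminus Q^\eta$ is within $\varrho$-distance $\sqrt\eta\,r$ of $\partial Q_{r/2}(z)$.

**Lemma 3.5.** Let $P$ be a Bellman polynomial at $z$, and write $E=E(z,r,P)$ and $N=N_P$.

(a) We have $\Phi\ge\phi^z$ and $\|\Phi-\phi^z\|_{\alpha,Q_{r/2}(z)}\le Cr^2(E+N)$. In $Q^\eta$,
$$
-C(N+\eta^{-2}E)\le\mathbf A^{\hat{\mathbf u}}(\Phi-\phi^z)\le0.
$$

(b) There is a Bellman polynomial $P'$ at $z$, with coefficients $q',M'$, such that
$$
E(z,\theta r,P')\le C_0\theta^\alpha E+\theta^{-2}\Gamma(z,r),\qquad r^{-1}|q'-q|+|M'-M|\le CE.
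$$

(c) For $w\in Q_r(z)$, we have $\ \mathbb E_w\int_{t_w}^{\tau_{Q_r(z)}}\Delta_P(\hat{\mathbf u}(Z_s))\,ds\le Cr^2E$.

*Proof.* Let $k(w,u)=\mathbf A^uP(w)+H(z,w,u)$. Then $k(z,u)=-\Delta_P(u)$ and $\operatorname{Lip}k\le C|P|$ on $Q_r(z)$. Hence

$$
\mathbf A^{\hat{\mathbf u}}(\phi^z-P)=-k(\cdot,\hat{\mathbf u})=\Delta_P(\hat{\mathbf u})+O(r|P|).\tag{8}
$$

This gives (c). By (E3) it also gives $\|\phi^z-P\|_{\alpha_0,Q_{r/2}(z)}\le Cr^2(E+N)$.

The function $\Phi-P$ solves the equation in (E4) with this $k$, and $\kappa\le Cr^2E$. This yields the Hölder bound in (a), as well as
$$
\|\Phi-P\|_{Q_{r/2}(z)}+\|\Phi-P\|_{2+\alpha,Q_{r/4}(z)}\le Cr^2E.
$$
Applying (E4) on $Q_{\eta r}(w)$ for $w\in Q^\eta$ gives $|\mathbf A^{\hat{\mathbf u}}(\Phi-P)|\le C\eta^{-2}E$ in $Q^\eta$. Together with (8), this proves the lower bound for $\mathbf A^{\hat{\mathbf u}}(\Phi-\phi^z)$. The upper bound follows from the equation for $\Phi$. Thus $(\Phi-\phi^z)(Z)$ is a supermartingale up to the exit from $Q_{r/2}(z)$, where it vanishes. So $\Phi\ge\phi^z$.

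For (b), let $P'$ be the parabolic second-order Taylor polynomial of $\Phi$ at $z$. The equation for $\Phi$ makes it a Bellman polynomial. The last display bounds the change in the coefficients and gives $\|\Phi-P'\|_{Q_{\theta r}(z)}\le C\theta^{2+\alpha}r^2E$. Also $\theta r|P'|\le C\theta E$. $\square$

The next lemma says that roughness grows slowly when the volatility is almost constant.

**Lemma 3.6.** There is a constant $C_1$, and for each $\theta$ a number $\delta_0>0$, such that $\delta(z,r)+r\le\delta_0$ implies $R(z,\theta r)\le C_1R(z,r)$.

*Proof.* Write $R=R(z,r)$ and $\delta=\delta(z,r)$. Fix $j$, and choose $L$ for which the expression in the definition of $R$ is at most $2R$. Then $\xi=f_j-L$ satisfies $|\xi|\le2Rr^2$ and $|\mathbf A^{\hat{\mathbf u}}\xi|\le C\theta^2R$ in $Q_r(z)$.

Let $a_0=a(z,u)$ attain the minimum in $\delta$. Let $\chi$ solve $\partial_t\chi+a_0:D^2\chi=0$ in $Q_{r/2}(z)$ with boundary values $\xi$. By (E3) and the constant coefficient case of (E4), we have $|\xi-\chi|\le CRr^2\eta^{\alpha/2}$ on $\partial Q^\eta$, and
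$$
|\mathbf A^{\hat{\mathbf u}}\chi|\le CR\eta^{-2}\big(|a(\cdot,\hat{\mathbf u})-a_0|+r\big)\quad\text{in }Q^\eta.
$$
Stopping at the exit from $Q^\eta$ gives
$$
\|\xi-\chi\|_{Q^\eta}\le CRr^2\big(\eta^{\alpha/2}+\theta^2+\eta^{-2}(\delta+r)\big).
$$
With $\eta=\theta^{4/\alpha}$ and $\delta_0=\eta^2\theta^2$, the right-hand side is at most $CR\theta^2r^2$.

Let $L_1$ be the affine Taylor polynomial of $\chi(t,\cdot)$ at $x$. Then $\|\chi-L_1\|_{Q_{\theta r}(z)}\le CR\theta^2r^2$ and $|DL_1|\le CRr\le CR\theta^2$. Use $L+L_1$ in the definition of $R(z,\theta r)$. $\square$

We now use the equilibrium conditions of the neighbours of $z$ to bound the gap of $z$.

**Lemma 3.7.** With $\beta=\alpha\varepsilon/(16n+16)$, we have $\Gamma(z,r)\le Cr^\beta R(z,r)^2$.

*Proof.* Write $R=R(z,r)$, and choose $L_j$ for which the expression defining $R$ is at most $2R$. The Bellman polynomial that equals $c_0(z)+\sum_jc_j(z)L_j$ at time $t$ has $E+N\le CR$. Lemma 3.5(a) then gives $\Gamma\le CR$, so we may assume that $r$ is small.

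Apply (E6) to $f_j-L_j$ with $K=CR$ and $\Lambda=r^{-1/2}j^m$. The union $\mathcal B$ of the exceptional sets satisfies
$$
|\mathcal B|\le C\sum_jr^{\varepsilon/2}j^{-2}|Q_r(z)|\le Cr^{\varepsilon/2}|Q_r(z)|.
$$
Let $w\in Q_{r/2}(z)\setminus\mathcal B$. Each $f_j$ has an expansion at $w$ as in (E6), with slope and quadratic coefficient at most $CRr^{-1/2}j^m$. By (6) and (7), $\phi^w-\phi^z$ is touched from below at $w$ by a polynomial $\Pi$ with $|\mathbf A^u\Pi(w)|\le Cr^{1/2}R^2$ for all $u$.

If $\chi\in C^{1,2}$ touches $\phi^z$ from below at $w$, then $\chi+\Pi$ touches $\phi^w$ from below there. Moreover, $g$ has the expansion required in Lemma 3.4(a) at $w$. That lemma and the bound $|H(w,w,u)-H(z,w,u)|\le Cr$ give
$$
\max_u\{\mathbf A^u\chi(w)+H(z,w,u)\}\le Cr^{1/2}R^2.\tag{$*$}
$$

Let $\eta=r^{\varepsilon/(8n+8)}$, so that $\eta^{\alpha/2}=r^\beta$. On $Q^\eta$ consider
$$
\xi(w)=\phi^z(w)-\Phi(w)+C_2Rr^{2+\beta}+r^{1/4}R^2(t+r^2-t_w).
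$$
By Lemma 3.5(a), we can choose $C_2$ so that $\xi\ge0$ on $\partial Q^\eta$. The same lemma shows that (E5) applies with $K=CR^2\eta^{-2}$.

Let $w\in\Sigma$, and let $L$ be the touching affine function. Its slope is at most $CKr\le Cr^{1/2}R^2$. Up to an additive constant, the function $\chi(w')=\Phi(w')+L(x_{w'})+r^{1/4}R^2t_{w'}$ touches $\phi^z$ from below at $w$. The equation for $\Phi$ gives
$$
\max_u\{\mathbf A^u\chi(w)+H(z,w,u)\}\ge(r^{1/4}-Cr^{1/2})R^2.
$$
For small $r$ this is incompatible with $(*)$. Hence $\Sigma\subset\mathcal B$, and (E5) yields
$$
\xi\ge-CR^2r^2\eta^{-2}r^{\varepsilon/(2n+2)}\ge-CR^2r^{2+\beta}.
$$
This bounds $\Phi-\phi^z$ in $Q^\eta$. In the rest of $Q_{r/2}(z)$, use the Hölder bound of Lemma 3.5(a). $\square$

Set $\nu=\beta/8$, and fix $\theta$ so small that

$$
C_0\theta^\alpha\le\tfrac12\theta^{2\nu},\qquad C_1\le\theta^{-\nu}.\tag{9}
$$

**Proposition 3.8.** For $K\ge1$ and $0<\gamma\le\nu$ there are $\bar r>0$ and $C$ with the following property. Let $O$ be relatively open and let $r:O\to(0,\bar r]$ be continuous. Suppose that for each $z\in O$ there is a Bellman polynomial $P$ at $z$ with

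$$
R(z,r(z))\le r(z)^{-2\nu},\qquad E(z,r(z),P)\le r(z)^\gamma,\qquad |P|\le K.\tag{10}
$$

Then the equilibrium is regular on $O$. Moreover, $\zeta(z)=(D\phi^z(z),D^2\phi^z(z))$ satisfies

$$
|\zeta(z)-\zeta_P|\le Cr(z)^\gamma,\qquad |\zeta(z)-\zeta(w)|\le C\varrho(z,w)^\gamma\ \text{ if }\ 2\varrho(z,w)\le\min\{r(z),r(w)\}.\tag{11}
$$

*Proof. Step 1: iteration.* Fix $z\in O$, and let $r_i=\theta^ir(z)$ and $P_0=P$. Define $P_{i+1}$ from $P_i$ by Lemma 3.5(b). We claim that
$$
R(z,r_i)\le r_i^{-2\nu},\qquad E(z,r_i,P_i)\le r_i^\gamma,\qquad |P_i|\le K+1.
$$
Suppose this holds up to index $i$. Lemma 3.7 gives $\Gamma(z,r_i)\le Cr_i^{4\nu}$. For small $\bar r$, Lemma 3.5(b) and (9) then give
$$
E(z,r_{i+1},P_{i+1})\le\tfrac12\theta^{2\nu}r_i^\gamma+Cr_i^{4\nu}\le r_{i+1}^\gamma,\qquad |P_{i+1}|\le K+C\sum_{l\le i}r_l^\gamma\le K+1.
$$

Write $\zeta_{P_i}=(q,M)$. For a symmetric matrix $Y$, the maximizing property of $\psi(z,q,M+Y)$ implies
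$$
\big(a(z,u)-a(z,\psi(z,q,M+Y))\big):Y\le\Delta_{P_i}(u).
$$
Choose $Y$ of norm $\kappa\le1$ in the direction of $a(z,u)-a(z,\psi(z,q,M))$. Then
$$
|a(z,u)-a(z,\psi(z,q,M))|\le\Delta_{P_i}(u)/\kappa+\omega_K(\kappa),
$$
where $\omega_K$ is a modulus of continuity determined by $\psi$ and $K$. By Lemma 3.5(c),
$$
\delta(z,r_i)\le Cr_i+Cr_i^\gamma/\kappa+\omega_K(\kappa).
$$
Choose first $\kappa$ and then $\bar r$ small. Lemma 3.6 applies and completes the induction.

The polynomials $P_i$ converge to a Bellman polynomial $P_z$. Summing the increments in Lemma 3.5(b) gives $|\zeta_{P_z}-\zeta_P|\le Cr(z)^\gamma$ and

$$
E(z,\rho,P_z)\le C\rho^\gamma,\qquad R(z,\rho)\le C\rho^{-2\nu},\qquad 0<\rho\le r(z).\tag{12}
$$

*Step 2: Hölder continuity.* Let $z,w$ be as in (11), with $t\le t_w$ and $\rho=\varrho(z,w)$. Then $Q_\rho(w)\subset Q_{2\rho}(z)$. By (6), (7) and (12), on $Q_{2\rho}(z)$ the function $\phi^w-\phi^z$ is within $C\rho^{3-4\nu}$ of an affine function $L$ with $|DL|\le C\rho^{1-4\nu}$. Hence
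$$
\|P_w-P_z-L\|_{Q_\rho(w)}\le C\rho^{2+\gamma}.
$$
Comparing coefficients gives $|\zeta_{P_w}-\zeta_{P_z}|\le C\rho^\gamma$. So $\mathbf u^*(z)=\psi(z,\zeta_{P_z})$ is locally Hölder on $O$.

*Step 3: identification.* Suppose that $\mathcal B=O\cap\{|\hat{\mathbf u}-\mathbf u^*|>\kappa\}$ has positive measure for some $\kappa>0$. Let $z\in O$ be a density point of $\mathcal B$ with respect to the cylinders $Q_\rho(z)$. For small $\rho$, uniqueness of the maximizer gives $\Delta_{P_z}(\hat{\mathbf u})\ge c>0$ on $\mathcal B\cap Q_\rho(z)$. By (E1) and (E2), the process started at $z$ spends expected time at least $c\rho^2$ in $\mathcal B$ before leaving $Q_\rho(z)$. This contradicts Lemma 3.5(c) and (12).

Thus $\hat{\mathbf u}=\mathbf u^*$ a.e. on $O$, and Lemma 3.4(b) gives regularity. By (12), $\zeta(z)=\zeta_{P_z}$, which proves (11). $\square$

**Proposition 3.9.** Let $r_i=\theta^ir_0$ for some $r_0>0$. If $R(z,r_i)=O(r_i^{-\nu})$, then the equilibrium is regular in a relative neighbourhood of $z$.

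*Proof.* Lemma 3.7 gives $\Gamma(z,r_i)=O(r_i^{6\nu})$. Iterate Lemma 3.5(b) from any $P_0$, and put $E_i=E(z,r_i,P_i)$. Then
$$
E_{i+1}\le\tfrac12\theta^{2\nu}E_i+O(r_i^{6\nu}).
$$
So $E_i=O(r_i^{2\nu})$, and $K=\sup_i|P_i|$ is finite.

Take $\gamma=\nu$, and fix $i$ so large that $r_i\le\bar r$ and the first two inequalities in (10) are strict. Keep the radius and the coefficients $c,q,M$ fixed. Then $E$ is continuous in the centre. So is $R$, because the $f_j$ are continuous and tend to zero uniformly. Hence (10) holds in a neighbourhood of $z$. $\square$

So far only constant deviations have been used. The next lemma uses the full equilibrium condition of a single player.

**Lemma 3.10.** Suppose that $G(z,\cdot)$ is convex. Then, as $r\searrow0$,
$$
\Gamma(z,r)\le o(1)\,\big(E(z,r,P)+N_P\big),
$$
uniformly over the Bellman polynomials $P$ at $z$.

*Proof. Step 1: Lipschitz deviations are nearly optimal.* Let $\Phi^h$ solve the Bellman equation of player $z$ in $[t,t+h)\times B_1(x)$, with boundary values $\phi^z$. It is bounded uniformly in $h$. As in Lemma 3.5, $\Phi^h\ge\phi^z$. By comparison, $\Phi_{z,r}\le\Phi^{r^2/4}$.

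We claim that for each small $h$ there is a Lipschitz control $\mathbf v$ with

$$
I_h(z,\mathbf v)\ge\Phi^h(z)-\phi^z(z)-Ch^2.\tag{13}
$$

Take a Borel maximizer in the equation for $\Phi^h$, extend it by a constant, and mollify it. This gives Lipschitz controls $\mathbf v$ that converge a.e. to the maximizer. They take values in $U$, since $U$ is convex.

For $h'<h$, let $\tau$ be the exit time from $[t,t+h')\times B_{1/2}(x)$. The derivatives of $\Phi^h$ are bounded on this set. Itô's formula and (E1) therefore show that, along the mollifications,
$$
\mathbb E_z\Big[\int_t^\tau H(z,Z^{\mathbf v}_s,\mathbf v(Z^{\mathbf v}_s))\,ds+\Phi^h(Z^{\mathbf v}_\tau)\Big]\longrightarrow\Phi^h(z).
$$
Compare the left-hand side with $I_h(z,\mathbf v)+\phi^z(z)$. Paths that leave $B_{1/2}(x)$ by time $t+h$ contribute $O(h^2)$ to the difference. The contribution of the other paths tends to zero as $h'\nearrow h$, because $\Phi^h$ is uniformly continuous. Both statements hold uniformly in $\mathbf v$. Choosing first $h'$ and then $\mathbf v$ proves (13).

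*Step 2: pasting.* We show that $\Phi^h(z)-\phi^z(z)=o(h)$. Otherwise there is $c>0$ such that, for arbitrarily small $h$, some Lipschitz $\mathbf v$ has $I_h(z,\mathbf v)\ge2ch$. We select such pairs $(h_i,\mathbf v_i)$ inductively, with $h_i\searrow0$, and define
$$
\mathbf u(s,\cdot)=\mathbf v_i(s,\cdot)\qquad\text{for }t+h_{i+1}\le s<t+h_i.
$$
At all other times, $\mathbf u$ equals a fixed constant.

Suppose that the first $i$ pairs have been chosen. Consider two controlled processes driven by the same $W$ that agree at time $t$. Whatever controls they use before $t+h_{i+1}$, their mean square distance at that time is at most $Ch_{i+1}$. If both follow $\mathbf u$ afterwards, Gronwall's inequality bounds it by $C_i'h_{i+1}$ at later times. Here $C_i'$ depends only on the pairs already chosen.

The functions $H$ and $\phi^z$ are continuous with polynomial growth, and all moments are bounded uniformly in the control. We can therefore choose $h_{i+1}<h_i/2$ so small that $C_i'h_{i+1}\le1/i$ and, regardless of later choices,
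$$
|I_{h_i}(z,\mathbf u)-I_{h_i}(z,\mathbf v_i)|\le ch_i.
$$

The first requirement gives pathwise uniqueness for $\mathbf u$. Indeed, two solutions started from the same point at or before time $t$ agree up to time $t$, and afterwards their mean square distance is at most $1/i$ for all large $i$. For later initial times the coefficients are Lipschitz in space. By weak existence and the Yamada–Watanabe theorem, $\mathbf u$ has a unique strong solution from every point, so it is admissible.

Convexity of $G(z,\cdot)$ and (4) now give
$$
J(z,\mathbf u_{h_i})-J(z,\hat{\mathbf u})\ge I_{h_i}(z,\mathbf u)\ge ch_i.
$$
This contradicts (3). We conclude that $\Phi_{z,r}(z)-\phi^z(z)=o(r^2)$.

*Step 3: from the point to the cylinder.* Suppose that $\Gamma(z,r)\ge\kappa(E+N)$ for some $P$ and some $\kappa>0$. Recall that $N\ge1$. By the Hölder bound in Lemma 3.5(a), $\Phi-\phi^z\ge\kappa r^2/2$ on a cylinder $Q_{\eta r}(w)\subset Q_{r/2}(z)$, where $\eta$ depends on $\kappa$ but not on $r$ or $P$. Since $(\Phi-\phi^z)(Z)$ is a nonnegative supermartingale, (E2) gives $\Phi(z)-\phi^z(z)\ge c(\kappa)r^2$. By Step 2, this is impossible for small $r$. $\square$

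We can now prove the main result.

**Theorem 3.11.** Under Assumptions 2.1, 2.2 and 2.3, every equilibrium is regular on $[0,T)\times\mathbb R^n$ and solves the extended HJB system at every point.

*Proof.* Fix $z$ with $t<T$, and take $x_*=x$. Let $r_i=\theta^ir_0$, and iterate Lemma 3.5(b) from any $P_0$. Write $\zeta_{P_i}=(q_i,M_i)$, $E_i=E(z,r_i,P_i)$ and $N_i=N_{P_i}$. Lemmas 3.5(b) and 3.10, together with (9), give
$$
E_{i+1}\le\tfrac12E_i+o(1)N_i,\qquad |N_{i+1}-N_i|\le C_3E_i .
$$

We claim that $E_i/N_i\to0$. Fix $0<\kappa\le1/(4C_3)$, and consider indices so large that the $o(1)$ term is at most $\kappa/4$. If $E_i>\kappa N_i$, then $E_{i+1}\le\frac34E_i$. This cannot continue forever, because $N_i\ge1$. Once $E_i\le\kappa N_i$, we have
$$
E_{i+1}\le\tfrac34\kappa N_i\le\kappa N_{i+1},
$$
so the inequality persists. This proves the claim.

It follows that $N_{i+1}/N_i\to1$. Hence $\sum_ir_iE_i<\infty$, and the vectors $q_i$ are bounded. We have no bound on the matrices $M_i$ at this stage, and this is where Assumption 2.3(ii) enters.

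We show that for each $\kappa>0$ there is $C_\kappa$ such that

$$
|a(z,u)-a(z,\psi(z,q_i,M_i))|\le\kappa+C_\kappa\frac{\Delta_{P_i}(u)}{N_i}\qquad\text{for all }i\text{ and all }u\in U.\tag{14}
$$

If not, there is a sequence of triples $(q,M,u)$, with $q$ bounded, along which $\Delta(u)/N\to0$ while the left-hand side exceeds $\kappa$. Replace $M$ by its orthogonal projection onto the span of $\mathcal A(z)-\mathcal A(z)$. This changes none of $\Delta$, $N$ and $\psi$. After passing to a subsequence, one of two cases occurs.

- $M$ is bounded. Then $\Delta(u)\to0$. In the limit the Hamiltonian has two different maximizers, contrary to Assumption 2.2.
- $|M|\to\infty$ and $M/|M|\to M_\infty$. The functional $b\mapsto b:M_\infty$ is not constant on $\mathcal A(z)$. Since $N\le C|M|$, we have $\Delta(u)/|M|\to0$. So the limits of $a(z,u)$ and $a(z,\psi)$ are two different maximizers of this functional, contrary to Assumption 2.3(ii).

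This proves (14). By (14) and Lemma 3.5(c),
$$
\delta(z,r_i)\le Cr_i+\kappa+CC_\kappa E_i/N_i.
$$
Hence $\delta(z,r_i)\to0$. Lemma 3.6 and (9) give $R(z,r_{i+1})\le\theta^{-\nu}R(z,r_i)$ for large $i$. By Proposition 3.9 the equilibrium is regular near $z$. Since $z$ was arbitrary, Lemma 3.4(b) completes the proof. $\square$

**Remark 3.12.** The verification argument of [3] gives the converse. Consider a classical solution of the system with $\bar{\mathbf u}$ continuous, with $f$ and $g$ continuous up to $T$ and of polynomial growth, and with $V(z)=f(z,z)+G\diamond g(z)$. Then $\bar{\mathbf u}$ is admissible [18, Chapter 7], and $f,g$ are its auxiliary functions. For any deviation, Itô's formula and (5) give $I_h\le o(h)$ and $\bar g-g(z)=O(h)$, so (3) holds. Under the assumptions of Theorem 3.11, the equilibria are therefore exactly these classical solutions. In particular, if there is no such solution, then there is no equilibrium.

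### 3.1 An example

Lindensjö [15] considers $dX_s=\mathbf u\,ds+dW_s$ with $U=[-1,1]$ and $J=\mathbb E_z[(X_T-x)^2]$, and shows that $\hat{\mathbf u}=0$ is an equilibrium control. Assumptions 2.1 and 2.3 hold here, but the maximizer is not unique when $q=0$.

This problem has irregular equilibria. Fix $t_1\in(0,T)$ and let $\hat{\mathbf u}=\mathbf 1_{\{t<t_1\}}$. Then
$$
f^z(w)=\big(x_w-x+(t_1-t_w)^+\big)^2+T-t_w.
$$
For $t\ge t_1$, condition (3) is the computation in [15]. For $t<t_1$ and $w$ near $z$,
$$
\mathbf A^uf^z(w)=2(u-1)(x_w-x+t_1-t_w)\le0,
$$
so (3) holds again. This equilibrium control has no continuous version. Thus Assumption 2.2 cannot be dropped from Theorem 3.11.

Now let the person choose both the drift $b$ and the diffusion matrix $A$ in $\mathbb R^n$, subject to $|b|\le1$ and $|A-I|\le\frac12$ in the Frobenius norm. For $\kappa>0$, consider
$$
dX_s=b\,ds+\sqrt{2A}\,dW_s,\qquad J=\mathbb E_z\Big[|X_T-x|^2-\frac\kappa2\int_t^T\big(|b|^2+|A-I|^2\big)ds\Big].
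$$
The maximizer $\psi$ is the projection of $(q/\kappa,\,I+M/\kappa)$ onto $U$, and $\mathcal A(z)$ is a ball. So every equilibrium is regular, however small $\kappa$ is. This remains true if we add a smooth terminal reward $F_0(z,X_T)$ as in Assumption 2.1, or subtract a positive multiple of the variance
$$
\mathbb E_z|X_T-x|^2-|\mathbb E_zX_T-x|^2.
$$

Without these additions, take the constant control $b=0$, $A=(1+\min\{2/\kappa,1/(2\sqrt n)\})I$. It has $D\phi^z(z)=0$ and $D^2\phi^z(z)=2I$, and so solves the system. By Remark 3.12 and Theorem 3.16 below, it is the only Borel equilibrium control.

### 3.2 A more general problem

We now allow any smooth $G$ and any shape of $\mathcal A(z)$ compatible with the standing assumptions.

**Theorem 3.13.** Under Assumptions 2.1 and 2.2, every equilibrium is regular, and solves the extended HJB system, outside a relatively closed Lebesgue null subset of $[0,T)\times\mathbb R^n$. This set is empty if $\sigma$ does not depend on $u$.

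*Proof.* In a fixed cylinder, apply (E6) to each $f_j$ with $K=Cj^{-m}$ and $\Lambda=\Lambda_0j^m$. Outside a set of measure $C\Lambda_0^{-\varepsilon}$ in the half cylinder, all the $f_j$ have expansions with a common bound on the slope and the quadratic coefficient. Letting $\Lambda_0\to\infty$ shows that $R(z,r)=O(1)$ as $r\searrow0$ for almost every $z$. Proposition 3.9 applies at each such point.

If $\sigma$ does not depend on $u$, then $\delta(z,r)\le Cr$ at every point. Lemma 3.6 and Proposition 3.9 then apply everywhere. $\square$

### 3.3 Uniqueness

**Assumption 3.14.** For bounded time variables and $u\in U$, the functions $F(w,x)$, $G(w,x)$, $H(w,(t,x),u)$ and each of their derivatives are bounded by a polynomial in $|x-x_w|$. For each $K$, the maximizer $\psi$ is Lipschitz on $[0,T]\times\mathbb R^n\times\{|q|+|M|\le K\}$.

Under this assumption, the constants in (6), in Lemmas 3.5–3.7 and in Proposition 3.8 do not depend on $x_*$. We call a function *uniformly Hölder on $[t_0,T]$* if it has a version that is Hölder continuous on $[t_0,T]\times\mathbb R^n$ with a single exponent and constant.

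**Lemma 3.15.** Let Assumption 3.14 hold and let $0<T'\le T$. If $T'<T$, suppose that the equilibrium control is uniformly Hölder on $[T',T]$. Then it is uniformly Hölder on $[T'-h,T]$ for some $h>0$.

*Proof.* By Schauder estimates up to time $T$, the functions $f_j(T',\cdot)$ are bounded in $C^{2+2\gamma}$ for some $\gamma\in(0,\nu]$, uniformly in $j$ and $x_*$. Let $r=\sqrt{T'-t}$ be small and let $w\in\overline{Q_r(z)}$. Itô's formula for $f_j(T',\cdot)$ and (6) give
$$
f_j(w)=f_j(T',x_w)+O(r^2).
$$
Thus $R(z,r)\le C$, and Lemma 3.7 gives $\Gamma(z,r)\le Cr^\beta$.

Let $\zeta'(z)$ consist of the gradient and Hessian of $\phi^z(T',\cdot)$ at $x$. Let $P$ be the Bellman polynomial at $z$ with $\zeta_P=\zeta'(z)$ and $P(T',x)=\phi^z(T',x)$. Put
$$
e(z)=\phi^z(z)-P(z)=\phi^z(z)-\phi^z(T',x)-(T'-t)\bar{\mathcal H}(z,\zeta'(z)).
$$
By (6) and (7),
$$
|\zeta'(w)-\zeta'(z)|\le Cr^{2\gamma},\qquad \phi^z(w)-\phi^z(T',x_w)=\phi^w(w)-\phi^w(T',x_w)+O(r^3).
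$$
Consequently,

$$
\phi^z(w)-P(w)=e(w)+O(r^{2+2\gamma})\qquad\text{on }\overline{Q_r(z)}.\tag{15}
$$

Let $\tau=\tau_{Q_{r/2}(z)}$. Under $\hat{\mathbf u}$, (8) gives
$$
e(z)\le\mathbb E_z[(\phi^z-P)(Z_\tau)]+Cr^3.
$$
For the constant control $u=\psi(z,\zeta'(z))$ we have $\mathbf A^u(\Phi-P)\le Cr$. Under that control, therefore,
$$
e(z)\ge(\Phi-P)(z)-Cr^{2+\beta}\ge\mathbb E_z[(\phi^z-P)(Z_\tau)]-Cr^{2+\beta}.
$$

Let $\omega(r)=\sup\{|e(w)|:0\le T'-t_w\le r^2\}$, which is $O(r^2)$. By (E2), under either control $T'-\tau=\frac34r^2$ with probability at least $c$. Using (15), we obtain
$$
\omega(r)\le(1-c)\,\omega(r)+c\,\omega(\sqrt3\,r/2)+Cr^{2+2\gamma}.
$$
Rearranging and iterating gives $\omega(r)\le Cr^{2+2\gamma}$. By (15), $E(z,r,P)\le Cr^{2\gamma}$.

So (10) holds with $r(z)=\sqrt{T'-t}$ in a strip below $T'$. By (11), $|\zeta(z)-\zeta'(T',x)|\le Cr(z)^\gamma$. Since $\zeta'(T',\cdot)$ is uniformly Hölder, this gives a Hölder bound for pairs of points not covered by the second estimate in (11). Hence $\zeta$, and with it $\hat{\mathbf u}=\psi(\cdot,\zeta)$, is uniformly Hölder in the strip. If $T'<T$, Lemma 3.4(b) shows that the limits from the two sides of $T'$ agree. $\square$

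**Theorem 3.16.** Let Assumptions 2.1, 2.2 and 3.14 hold.

(a) If some equilibrium control is uniformly Hölder on $[t_0,T]$, then every equilibrium control equals it a.e. on $[t_0,T]\times\mathbb R^n$.

(b) Suppose also that Assumption 2.3 holds, and that $\mu,\sigma,F,G,H$ are unchanged when all their space arguments are shifted by the same vector in $\mathbb Z^n$. Then there is at most one equilibrium.

*Proof.* (a) Let $\mathbf u^1$ be the given control and let $\mathbf u^2$ be any equilibrium control. Let $T'\in[t_0,T]$ be minimal such that they agree a.e. after $T'$, and suppose that $T'>t_0$. By Lemma 3.15, both are uniformly Hölder on $[T'-h_0,T]$ for some $h_0>0$. We work on $S=[T'-h,T']\times\mathbb R^n$ with $h\le h_0$, and with constants independent of $h$.

Schauder estimates give uniform $C^{2+\gamma}$ bounds for $g^i-x$, for some $\gamma>0$. They also give local $C^{2+\gamma}$ bounds for $f^i(\cdot,w)$ and $\partial_wf^i(\cdot,w)$ that are polynomial in $|x-x_w|$. Thus $\mathbf u^i=\psi(\cdot,\zeta^i)$, where the $\zeta^i$ are bounded, uniformly Hölder, and equal at time $T'$.

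Let $\ell=\sup_S|\zeta^1-\zeta^2|$, which tends to zero with $h$. On $S$ we have $|\mathbf u^1-\mathbf u^2|\le C\ell$. Since
$$
\mathbf A^{\mathbf u^2}(g^1-g^2)=(\mathbf A^{\mathbf u^2}-\mathbf A^{\mathbf u^1})g^1,
$$
we also have $|g^1-g^2|\le Ch\ell$.

Fix $w\in S$ and put
$$
\chi=f^1(\cdot,w)-f^2(\cdot,w)+G_y(w,g^1(w))\cdot(g^1-g^2).
$$
Then $\zeta^1(w)-\zeta^2(w)=(D\chi(w),D^2\chi(w))+O(h\ell)$. Moreover, $\chi(T',\cdot)=0$ and $\mathbf A^{\mathbf u^2}\chi=-k(\cdot,w)$, where
$$
k(z,w)=\Big[\mathbf A^u\phi^{1,w}(z)+H(w,z,u)\Big]_{u=\mathbf u^2(z)}^{u=\mathbf u^1(z)}.
$$
We split $k(z,w)$ into $k(z,z)$ and a remainder.

Both controls are maximizers, so
$$
0\le k(z,z)\le\Big[\mathcal H(z,\zeta^1(z),u)-\mathcal H(z,\zeta^2(z),u)\Big]_{u=\mathbf u^2(z)}^{u=\mathbf u^1(z)}\le C\ell^2.
$$
The function $z\mapsto k(z,z)$ is also bounded in $C^\gamma$. By interpolation, its $C^{\gamma/4}$ norm is at most $C\ell^{3/2}$. By the Schauder estimate, it contributes at most $C\ell^{3/2}$ to $(D\chi(w),D^2\chi(w))$.

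The remainder is locally Hölder and satisfies
$$
|k(z,w)-k(z,z)|\le C\ell\,|z-w|\,(1+|x-x_w|)^C.
$$
The fundamental solution $p(w,z)$ of $\mathbf A^{\mathbf u^2}$ satisfies
$$
|D^l_{x_w}p(w,z)|\le C(t-t_w)^{-(n+l)/2}e^{-c|x-x_w|^2/(t-t_w)},\qquad l=1,2,
$$
and the volume potential may be differentiated under the integral; see [7, Chapter 1] and [13, Sections IV.13–14]. So the remainder contributes at most $C\ell\int_0^hs^{-1/2}ds$.

Taking the supremum over $w$ gives
$$
\ell\le C\ell\,(\sqrt h+\sqrt\ell).
$$
Hence $\ell=0$ for small $h$, which contradicts the minimality of $T'$.

(b) Let $\hat{\mathbf u}$ be an equilibrium control. Let $T_*$ be the infimum of the times $t_0$ such that $\hat{\mathbf u}$ is uniformly Hölder on $[t_0,T]$. Lemma 3.15 gives $T_*<T$. Integer translates of $\hat{\mathbf u}$ are equilibrium controls, so by (a) it is periodic in space after time $T_*$.

By Theorem 3.11, $\hat{\mathbf u}$ is locally Hölder on all of $[0,T)\times\mathbb R^n$, including at time $T_*$. Periodicity and compactness make it uniformly Hölder on $[T_*,T]$. Lemma 3.15 then forces $T_*=0$, and (a) gives uniqueness. $\square$

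In the setting of [16] with a convex control set, part (a) and Remark 3.12 show that the Lipschitz equilibrium constructed there is unique among all admissible Borel controls.
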